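# Auxiliary problems accelerate angle-bounded concave-convex equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth equilibrium problem that is convex in its second variable has the same solutions as a variational inequality. This paper shows that it can nevertheless be much cheaper to solve. Suppose that the skew-symmetric part of the bifunction is strongly concave-convex with condition number $\kappa$, and that its saddle operator is angle-bounded in the sense of Brézis and Browder with a fixed constant $a\ge1$. Then $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ gradient evaluations and projections give relative accuracy $\varepsilon$. This holds globally, on any closed convex set and with nonlinear coupling, and the exponent $1/2$ is optimal. On the same class and in large dimension, every deterministic method that sees only the operator of the variational inequality needs at least order $\kappa^{\eta}\log(1/\varepsilon)$ evaluations, where $\eta=3/4$ for $a=1$ and $\eta\to1$ as $a\to\infty$. The upper bound covers all smooth strongly convex-concave min-max problems with an angle-bounded operator. It rests on a tilted descent step for the gap function, which replaces the square root in the complexity of the accelerated proximal point method by a fourth root.

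**Keywords:** Equilibrium problem; auxiliary problem; gap function; angle-bounded operator; saddle point; oracle complexity.

**AMS Subject Classification:** 90C33; 90C47; 47H05; 90C60.

## 1. Introduction

An auxiliary problem principle replaces a given problem by another one with the same solutions and a more convenient structure [1–3]. It does not say whether the replacement saves any work. In this paper we study that question for the equilibrium problem (see [4, 5])

$$\text{find } x^*\in C \ \text{ s.t. } \ f(x^*,y)\ge 0,\qquad \forall\, y\in C. \tag{EP}$$

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuously differentiable and vanishes on the diagonal, and $f(x,\cdot)$ is convex on $C$ for any $x\in C$. Hence, (EP) is equivalent to the variational inequality on $C$ with the operator

$$F(x):=\nabla_y f(x,x).$$

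Bigi and Passacantando [6] showed that a quadratic auxiliary term moves curvature from one argument of $f$ to the other. When $f$ is concave-convex with moduli of positive sum, they obtained convex gap functions together with descent directions, and they remarked that algorithms for this case had been little studied. These constructions use $f$ away from the diagonal, so they use information that $F$ does not provide. Can this information reduce the order of complexity?

Without further assumptions it cannot. For strongly monotone problems with condition number $\kappa$, the extragradient method needs $O(\kappa\log(1/\varepsilon))$ evaluations of $F$ [7], and this order is optimal already for bilinearly coupled min-max problems [8]. Convex minimization needs only $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations [9, 10]. Recently, Shugart and Altschuler [11] proved that unconstrained quadratic min-max problems are easier than their variational inequalities by a constant factor, about $1.3$ in the strongly monotone case. They asked for larger gaps and for results beyond quadratics.

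A classical family between gradients and arbitrary monotone operators is that of the *angle-bounded* operators [12, 13]. It depends on a constant $a$, and $a=1$ gives the 3-cyclically monotone operators. The goal of this paper is to prove that smooth strongly convex-concave problems in this family are almost as easy as convex minimization: relative accuracy $\varepsilon$ is reached with

$$c\,a^2\sqrt\kappa\;\exp\!\Big(c\sqrt{\log\kappa\,\log(a\log\kappa)}\Big)\,\log(1/\varepsilon) \tag{1}$$

gradient evaluations and projections. Here and below $\kappa\ge5$, and $c$ denotes absolute constants that may change from line to line. In contrast, in large dimension the exponent of $\kappa$ for deterministic methods based on $F$ alone is at least $3/4$, and it approaches $1$ as $a$ grows. On this family the gap between the two formats is therefore polynomial, and nearly quadratic for large fixed $a$.

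For linear systems, an order close to $\sqrt\kappa$ follows from preconditioning with the symmetric part of the matrix [14, 15]. Exponents of sector type for Krylov methods come from potential theory (see [16, 17]), and our lower bound is an application of those known tools. The contribution is the nonlinear upper bound, which the available techniques do not give:

- The spectral acceleration of [18] is only local.
- The bounds in terms of separate smoothness constants [19, 20] are of order $\kappa$ when the coupling constant is comparable with the overall Lipschitz constant.
- The method of [21] needs a splitting into a gradient and a monotone remainder, and it is fast only if the remainder is small.
- Bregman methods such as [22] need one reference function that is comparable with the operator everywhere. No such function is assumed here.

Several ingredients of our method are known. The descent direction is a modification of the one used in [6, 23–25], and the outer iteration is built on Güler's accelerated proximal point method [26]. Regularizing the two variables one after the other comes from [19, 27], and a recursion with subpolynomial overhead was used for quadratic problems in [19]. The new ingredient is Lemma 3.1. It shows that a tilted auxiliary problem gives a long descent step for the gap function, up to an error that the momentum absorbs. As a result, a problem reduces to about $R^{1/4}$ problems, rather than $R^{1/2}$, in which the modulus of one variable is $R$ times larger. The two variables together give the exponent $1/4+1/4=1/2$.

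Section 2 recalls angle-boundedness and turns (EP) into a saddle problem. Section 3 develops the descent method. Section 4 proves (1) and the lower bounds.

## 2. Angle-boundedness and saddle functions

**Definition 1** Given $a>0$, a map $G$ is called *$a$-angle-bounded* on a convex set $Z$ if any $z,z',w\in Z$ satisfy

$$\langle G(z)-G(w),\,w-z'\rangle\le a\,\langle G(z)-G(z'),\,z-z'\rangle. \tag{2}$$

Taking $w=z'$ shows that $G$ is monotone. For $a=1$, inequality (2) can be rearranged as

$$\langle G(z),z-w\rangle+\langle G(w),w-z'\rangle+\langle G(z'),z'-z\rangle\ge0,$$

which is 3-cyclic monotonicity. The following facts are standard.

**PROPOSITION 2.1** *(Calculus of angle-bounded maps).*

*a) The gradient of a convex function is $1$-angle-bounded.*

*b) A $\mu$-strongly monotone and $L$-Lipschitz map is $(L^2/4\mu^2)$-angle-bounded.*

*c) Nonnegative combinations and direct sums of $a$-angle-bounded maps are $a$-angle-bounded. So is $z\mapsto A^TG(Az+b)$, for any matrix $A$ and vector $b$, if $G$ is.*

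*d) A positive semidefinite matrix $J$, not necessarily symmetric, is $a$-angle-bounded on $\mathbb R^n$ if and only if $\langle Jd,u\rangle^2\le4a\langle Jd,d\rangle\langle Ju,u\rangle$ for all $d,u$. In this case $J^T$ is $a$-angle-bounded too.*

*Proof.*
a) Add three gradient inequalities.

b) The left-hand side of (2) equals $\langle G(z)-G(z'),w-z'\rangle-\langle G(w)-G(z'),w-z'\rangle$. This is at most

$$L\|z-z'\|\,\|w-z'\|-\mu\|w-z'\|^2\le L^2\|z-z'\|^2/4\mu .$$

Now use strong monotonicity.

c) It follows directly from (2).

d) With $d=z-z'$ and $u=w-z'$, (2) reads $\langle Jd,u\rangle\le\langle Ju,u\rangle+a\langle Jd,d\rangle$. Replace $u$ by its real multiples and take the discriminant. □

Let $X$ and $Y$ be nonempty closed convex subsets of Euclidean spaces, and let $K$ be continuously differentiable. The *saddle operator* of

$$\min_{x\in X}\ \max_{y\in Y}\ K(x,y) \tag{SP}$$

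is $G_K:=(\nabla_xK,-\nabla_yK)$. As in [6], a function $g$ is called $\mu$-convex if $g-\mu\|\cdot\|^2/2$ is convex, and $\mu$-concave if $-g$ is $\mu$-convex.

**Definition 2** Let $\mu>0$, $a\ge1$ and $\kappa:=L/\mu\ge5$. The function $K$ is *of class $(\mu,L,a)$* on $X\times Y$ if it is $\mu$-convex in $x$ and $\mu$-concave in $y$, and $G_K$ is $L$-Lipschitz and $a$-angle-bounded on $X\times Y$.

The requirement $\kappa\ge5$ can always be met by increasing $L$. Since $G_K$ is $\mu$-strongly monotone, (SP) has a unique saddle point $z^*=(x^*,y^*)$.

**Example 1** The saddle operator of $k(s,r)=s^2-r^2+\sin(s+r)$ is $1$-strongly monotone and $4$-Lipschitz. By Proposition 2.1,

$$K(x,y)=g(x)-h(y)+\sum_{i=1}^m k(\langle a_i,x\rangle,\langle b_i,y\rangle)$$

has a $4$-angle-bounded operator for all smooth convex $g,h$ and all vectors $a_i,b_i$. The condition number can be arbitrarily large, and the coupling is nonlinear and can be of order $L$.

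**Example 2** For $K(x,y)=\mu x^2/2+mxy-\mu y^2/2$ on $\mathbb R^2$, the smallest constant in (2) is $(1+m^2/\mu^2)/4$. Thus a fixed $a$ excludes a strong coupling between directions that both have little curvature.

With the bifunction $f$ we associate

$$K_f(x,y):=[f(y,x)-f(x,y)]/2 ,$$

the negative of its skew-symmetric part. This is the mean of the functions maximized in the classical and in the Minty gap function. It does not change if $f$ is replaced by $f_\alpha(x,y)=f(x,y)+\alpha\|y-x\|^2/2$.

**PROPOSITION 2.2** *(Skew-symmetric auxiliary problem).*

*a) If $K_f$ is of class $(\mu,L,a)$ on $C\times C$, then (EP) has a unique solution $x^*$, and $(x^*,x^*)$ is the saddle point of $K_f$.*

*b) If $f(x,\cdot)$ is $\tau$-convex, $f(\cdot,y)$ is $\gamma$-concave and $\nabla f$ is $L$-Lipschitz on $C\times C$, then $K_f$ is $\mu$-convex in $x$ and $\mu$-concave in $y$ with $\mu=(\tau+\gamma)/2$, and $G_{K_f}$ is $L$-Lipschitz.*

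*c) $G_{K_f}$ is $a$-angle-bounded on $C\times C$ if any of the following conditions holds:*

- *i) $(-\nabla_xf_\alpha,\nabla_yf_\alpha)$ is $a$-angle-bounded on $C\times C$ for some $\alpha\in\mathbb R$;*
- *ii) $C=X\times Y$ and $f((x,y),(x',y'))=K(x',y)-K(x,y')$, where $G_K$ is $a$-angle-bounded on $C$;*
- *iii) $f(x,y)=\langle Px+Qy+r,y-x\rangle$, where $P+Q$ is $a$-angle-bounded on $\mathbb R^n$.*

*Proof.*
a) Since $K_f(y,x)=-K_f(x,y)$, exchanging the components of a saddle point gives a saddle point. By uniqueness, it lies on the diagonal. Differentiating $f(x,x)=0$ gives

$$G_{K_f}(x,x)=(F(x),F(x)). \tag{3}$$

Hence $(x,x)$ is a saddle point if and only if $\langle F(x),y-x\rangle\ge0$ for all $y\in C$, that is, if and only if $x$ solves (EP).

b) It is immediate.

c) In case i), $G_{K_f}$ is the mean of the given operator and of its conjugate by the exchange of $x$ and $y$. In case ii), it is $G_K\oplus G_K$ up to a permutation of the coordinates. In case iii), let $S$ and $B$ be the symmetric and skew-symmetric parts of $J=P+Q$. Then

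$$G_{K_f}(x,y)=(Sx+By+r,\ Bx+Sy+r).$$

In the orthonormal coordinates $(x\pm y)/\sqrt2$, the linear part of this map is $J\oplus J^T$. Proposition 2.1 applies in all three cases. □

In cases ii) and iii) the condition concerns only $F$. In general it also concerns points off the diagonal.

## 3. Auxiliary problems and gap functions

In this section $K$ is of class $(\mu,L,a)$ on $X\times Y$, and $K(\cdot,y)$ is $\lambda$-convex for some $\lambda\ge\mu$ and all $y\in Y$. For $x\in X$ set

$$\varphi(x):=\max_{y\in Y}K(x,y),\qquad y(x):=\arg\max_{y\in Y}K(x,y),\qquad E(x):=\varphi(x)-\varphi(x^*).$$

If $K=K_f$, then $\varphi=E$ is a gap function for (EP).

Strong concavity implies that $y(\cdot)$ is $\kappa$-Lipschitz. The function $\varphi$ is $\lambda$-convex, so $E(x)\ge\lambda\|x-x^*\|^2/2$. Moreover,

$$K(x',y(x))-K(x,y(x))\le\varphi(x')-\varphi(x)\le K(x',y(x'))-K(x,y(x')),$$

so $\varphi$ is continuously differentiable relative to $X$, with $\nabla\varphi(x):=\nabla_xK(x,y(x))$.

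The section $K(\cdot,y(x))$ is always a lower model of $\varphi$. Under angle-boundedness it also provides an upper model, once it is tilted and rescaled.

**LEMMA 3.1** *(Upper model of the gap function).*
*Let $x,x'\in X$, $d=x'-x$, $y=y(x)$ and $0<t<1/a$. Set*

$$\beta:=at\,\big(1+\log(1/(at))\big)\in(0,1). \tag{4}$$

*a) Any $s\in(0,1]$ satisfies*

$$(1-at/s)\,\langle\nabla\varphi(x+td)-\nabla\varphi(x),d\rangle\le\langle\nabla_xK(x+sd,y)-\nabla\varphi(x),d\rangle .$$

*b) It holds*

$$\varphi(x+td)\le\varphi(x)+\frac{t}{1-\beta}\Big[K(x',y)-K(x,y)-\beta\langle\nabla\varphi(x),d\rangle\Big].$$

*Proof.*
a) Let $\Delta=\langle\nabla\varphi(x+td)-\nabla\varphi(x),d\rangle$, and let $D(s)$ be the right-hand side of a). Put $y_t=y(x+td)$ and apply (2) to

$$z=(x+td,\,y_t),\qquad z'=(x,y),\qquad w=(x+sd,\,y).$$

Since $w-z'=(sd,0)$, the left-hand side of (2) equals $s(\Delta-D(s))$. Furthermore,

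$$\langle G_K(z)-G_K(z'),z-z'\rangle=t\Delta+\langle\nabla_yK(z),y-y_t\rangle+\langle\nabla_yK(z'),y_t-y\rangle\le t\Delta,$$

where the inequality is due to the optimality conditions for $y_t$ and $y$. Hence $s(\Delta-D(s))\le at\Delta$, which is a).

b) The convexity of $K(\cdot,y)$ gives $D(s)\ge0$ on $[0,1]$. Therefore, by a),

$$K(x',y)-K(x,y)-\langle\nabla\varphi(x),d\rangle=\int_0^1D(s)\,ds\ge\Delta\int_{at}^1\Big(1-\frac{at}{s}\Big)ds=(1-\beta)\Delta .$$

Thus the bracket in b) is at least $(1-\beta)\langle\nabla\varphi(x+td),d\rangle$. The convexity of $\varphi$ gives $\varphi(x+td)-\varphi(x)\le t\langle\nabla\varphi(x+td),d\rangle$, and b) follows. □

Lemma 3.1 suggests the *tilted auxiliary problem*

$$q(x,y):=\arg\min\{\,K(x',y)-\beta\langle\nabla_xK(x,y),x'\rangle\ :\ x'\in X\,\}. \tag{5}$$

If $K=K_f$, it is a convex program built on one section of $K_f$, just like the problem that defines $y(x)$.

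**COROLLARY 3.2** *(Descent step).*
*Let $x\in X$, $0<t<1/a$ and $p^+=x+t\,(q(x,y(x))-x)$. Then*

$$E(p^+)\le(1-t)E(x)+t\beta\,\langle\nabla\varphi(x),x-x^*\rangle. \tag{6}$$

*Proof.* Let $m$ be the minimum over $x'\in X$ of the bracket in Lemma 3.1 b). It is attained at $q(x,y(x))$. Choosing $x'=x$ gives $m\le0$, so that $E(p^+)\le E(x)+tm$. Choosing $x'=x^*$ and using $K(x^*,y(x))\le\varphi(x^*)$ gives $m\le-E(x)+\beta\langle\nabla\varphi(x),x-x^*\rangle$. □

### 3.1. An accelerated descent method

The last term of (6) can be much larger than $E(x)$. However, its coefficient is roughly $t^2$, and the same inner product appears with the opposite sign in the analysis of the accelerated proximal point method.

Fix $\alpha\ge4\lambda$ and set

$$\sigma:=\sqrt{\lambda/\alpha}\le\frac12,\qquad \ell_\sigma:=1+\log(1/\sigma),\qquad t:=\frac1{2a}\sqrt{\frac{\sigma}{\ell_\sigma}},\qquad \omega:=\frac t3, \tag{7}$$

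with $\beta$ given by (4). Since $\log\ell_\sigma\le\ell_\sigma-1$, we have $1+\log(1/(at))\le\ell_\sigma+\log2\le2\ell_\sigma$. Consequently,

$$t\beta\le\sigma/2\le(1-\omega)\,\sigma. \tag{8}$$

For any $u$, not necessarily in $X$, consider the *regularized saddle function*

$$K^u(x,y):=K(x,y)+\alpha\|x-u\|^2/2 .$$

Its saddle point is $z(u)=(\pi(u),y(\pi(u)))$, where $\pi(u)$ minimizes $\varphi+\alpha\|\cdot-u\|^2/2$ over $X$. Progress will be measured by

$$\Psi(p,v):=(1-\sigma)E(p)+\lambda\|v-x^*\|^2/2 .$$

**LEMMA 3.3** *(One exact iteration).*
*Given $p\in X$ and any $v$, let*

$$u=(1-\sigma)p+\sigma v,\qquad x=\pi(u),\qquad v'=\frac{x-(1-\sigma)p}{\sigma},\qquad v^+=(1-\omega)v'+\omega x,$$

*and let $p^+$ be as in Corollary 3.2. Then $\Psi(p^+,v^+)\le(1-\omega)\Psi(p,v)$.*

*Proof.* Let $g=\alpha(u-x)$ and $\Gamma=\langle\nabla\varphi(x),x-x^*\rangle$. By convexity, $\Gamma\ge E(x)\ge0$. The optimality condition for $\pi(u)$ gives $\langle g,x-x'\rangle\ge\langle\nabla\varphi(x),x-x'\rangle$ for all $x'\in X$. Since $\lambda(v-v')=\sigma g$,

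$$\begin{aligned}
\frac\lambda2\|v-x^*\|^2-\frac\lambda2\|v'-x^*\|^2&\ge\sigma\langle g,v'-x^*\rangle\\
&=\sigma\langle g,x-x^*\rangle+(1-\sigma)\langle g,x-p\rangle\\
&\ge\sigma\Gamma+(1-\sigma)\,(E(x)-E(p)).
\end{aligned}$$

In other words,

$$\Psi(x,v')+\sigma\Gamma\le\Psi(p,v). \tag{9}$$

Now use (6), the convexity of the squared norm and $\lambda\|x-x^*\|^2/2\le E(x)$ to obtain

$$\Psi(p^+,v^+)\le\big[(1-\sigma)(1-t)+\omega\big]E(x)+t\beta\,\Gamma+(1-\omega)\frac\lambda2\|v'-x^*\|^2 .$$

Since $\sigma\le1/2$ and $t=3\omega$, the bracket is at most $(1-\sigma)(1-t+2\omega)=(1-\sigma)(1-\omega)$. By (8), the right-hand side is therefore at most $(1-\omega)[\Psi(x,v')+\sigma\Gamma]$, and (9) concludes the proof. □

The usual rate of the accelerated proximal point method is $\sigma$, whereas $\omega$ is roughly $\sqrt\sigma$.

The subproblems need not be solved exactly. Fix a starting point $z^{\rm in}=(x^{\rm in},y^{\rm in})\in X\times Y$. A point $z\in X\times Y$ is called a *$\delta$-approximation* of $\bar z$ if $\|z-\bar z\|\le\delta\|z^{\rm in}-\bar z\|$. The same term is used for points of $X$, with $x^{\rm in}$ in place of $z^{\rm in}$.

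**Algorithm 1.** Take the parameters (7) and

$$N=\Big\lceil\frac2\omega\log\frac{8\kappa}{\sigma}\Big\rceil,\qquad\delta=\frac{\sigma^2\omega}{2000\,\kappa^3}.$$

Let $p^0=u^0$ be the first component of a $\delta$-approximation of $z(x^{\rm in})$. For $k=0,1,\dots$:

1. Compute a $\delta$-approximation $z^k=(x^k,y^k)$ of $z(u^k)$. If $k=N$, return $z^N$.
2. Compute a $\delta$-approximation $q^k$ of $q(x^k,y^k)$.
3. Set $p^{k+1}=x^k+t(q^k-x^k)$ and
$$u^{k+1}=x^k+(1-\sigma)\big[p^{k+1}-x^k+(1-\omega)(x^k-p^k)\big].$$

**THEOREM 3.4** *(Fourth-root reduction).*
*Suppose that $K$ is of class $(\mu,L,a)$, that it is $\lambda$-convex in $x$ with $\lambda\ge\mu$, and that $\alpha\ge4\lambda$. Then Algorithm 1 returns a point with*

$$\|z^N-z^*\|\le\|z^{\rm in}-z^*\|/2 .$$

*It approximately solves $N+2$ regularized saddle problems and $N$ problems (5), where*

$$N+2\le c\,a\,(\alpha/\lambda)^{1/4}\log^{3/2}(\kappa\alpha/\lambda).$$

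*Proof.* The bound on $N$ follows from (7). Let

$$r=\|z^{\rm in}-z^*\|,\qquad B=2/\sigma,\qquad \rho=17\,\delta\kappa^2Br .$$

The choice of $\delta$ gives

$$13\kappa\rho/(\sigma\omega)\le r/4. \tag{10}$$

*Errors in one iteration.* The proximal map $\pi$ is nonexpansive and fixes $x^*$. Hence

$$\|z(u)-z^*\|\le2\kappa\|u-x^*\|. \tag{11}$$

The objective of (5) is $\mu$-convex, and its gradient is $2L$-Lipschitz with respect to the parameter $(x,y)$. Hence $q$ is $2\kappa$-Lipschitz. Since $\beta<1$, the optimality condition for $x^*$ gives $q(z^*)=x^*$.

Denote the exact counterparts of the iterates by

$$\bar x^k=\pi(u^k),\qquad\bar p^{k+1}=\bar x^k+t\,(q(z(u^k))-\bar x^k),\qquad\bar p^0=\pi(x^{\rm in}).$$

Suppose that $\|u^k-x^*\|\le Br$. Then we get in turn

$$\|z^k-z(u^k)\|\le3\delta\kappa Br,\qquad\|z^k-z^*\|\le5\kappa Br,\qquad\|x^{\rm in}-q(z^k)\|\le11\kappa^2Br,$$

and so $\|q^k-q(z(u^k))\|\le(11+6)\,\delta\kappa^2Br=\rho$. Therefore,

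$$\|u^k-x^*\|\le Br\quad\Longrightarrow\quad\|z^k-z(u^k)\|\le\rho\ \text{ and }\ \|p^{k+1}-\bar p^{k+1}\|\le\rho. \tag{12}$$

The same argument gives $\|p^0-\bar p^0\|\le\rho$.

*Propagation of the errors.* Define $v^k$ by $u^k=(1-\sigma)\bar p^k+\sigma v^k$, and set

$$W(p,v):=\sqrt{2\Psi(p,v)/\alpha}=\sqrt{2(1-\sigma)E(p)/\alpha+\sigma^2\|v-x^*\|^2},\qquad W_k:=W(\bar p^k,v^k).$$

The function $W$ is $\sigma$-Lipschitz in $v$. Moreover,

$$\|u^k-x^*\|^2\le(1-\sigma)\|\bar p^k-x^*\|^2+\sigma\|v^k-x^*\|^2\le W_k^2/\sigma^2. \tag{13}$$

We prove by induction that

$$W_k\le(1-\omega/2)^k\,r+6\rho/\omega. \tag{14}$$

The definition of $\pi$ gives $E(\bar p^0)\le\alpha r^2/2$ and $\|\bar p^0-x^*\|\le r$, so that $W(\bar p^0,\bar p^0)\le r$. Since $\sigma\|v^0-\bar p^0\|=\|p^0-\bar p^0\|\le\rho$, (14) holds for $k=0$.

Suppose that (14) holds up to $k$. By (10) and (13), the hypothesis of (12) holds up to $k$. Apply Lemma 3.3 to $(\bar p^k,v^k)$. The resulting point $v^+$ and Step 3 satisfy

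$$\begin{aligned}
\sigma v^+&=(1-\omega+\omega\sigma)\,\bar x^k-(1-\omega)(1-\sigma)\,\bar p^k,\\
\sigma v^{k+1}&=(1-\omega+\omega\sigma)\,x^k-(1-\omega)(1-\sigma)\,p^k+(1-\sigma)(p^{k+1}-\bar p^{k+1}).
\end{aligned}$$

Hence $\sigma\|v^{k+1}-v^+\|\le3\rho$, and

$$W_{k+1}\le\sqrt{1-\omega}\;W_k+3\rho\le(1-\omega/2)\,W_k+3\rho .$$

This gives (14) for $k+1$.

*Conclusion.* By (10)–(14) and the choice of $N$,

$$\|z^N-z^*\|\le\rho+\frac{2\kappa}\sigma\Big(e^{-\omega N/2}r+\frac{6\rho}\omega\Big)\le\frac r4+\frac{13\kappa\rho}{\sigma\omega}\le\frac r2.\qquad\square$$

A first consequence concerns the usual setting of gap function methods, in which optimization problems in one variable are solved exactly.

**COROLLARY 3.5** *(Number of auxiliary problems).*
*Suppose that $K$ is of class $(\mu,L,a)$ and $\varepsilon\in(0,1/2]$. A point $z$ with $\|z-z^*\|\le\varepsilon\|z^{\rm in}-z^*\|$ can be computed with at most*

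$$c\,a^{5/4}\kappa^{1/4}\log^{5/2}(a\kappa)\,\log(1/\varepsilon)$$

*exact evaluations of $y(\cdot)$, of $q(\cdot)$, of $\nabla K$ and of the projection onto $X$.*

*Proof.* Lemma 3.1 a) with $s=2at$ gives

$$\langle\nabla\varphi(x+td)-\nabla\varphi(x),d\rangle\le4aLt\|d\|^2,\qquad 0<t\le1/(2a).$$

Apply this at each point of a segment $[x,x')\subseteq X$. The derivative of $s\mapsto\varphi(x+s(x'-x))$ is continuous, and its upper right Dini derivative is at most $4aL\|x'-x\|^2$. With $\alpha=4aL$, it follows that

$$\varphi(x')\le\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\alpha\|x'-x\|^2/2,\qquad\forall\,x,x'\in X.$$

Given $u$, let $\varphi_u=\varphi+\alpha\|\cdot-u\|^2/2$, and let $x^+$ minimize over $X$ the $2\alpha$-convex function

$$m(x')=\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\alpha\|x'-x\|^2/2+\alpha\|x'-u\|^2/2 .$$

This takes one evaluation of $y(\cdot)$, one gradient and one projection. Since $\varphi_u\le m\le\varphi_u+\alpha\|\cdot-x\|^2/2$,

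$$\alpha\|x^+-\pi(u)\|^2\le m(\pi(u))-m(x^+)\le\alpha\|x-\pi(u)\|^2/2 .$$

As $y(\cdot)$ is $\kappa$-Lipschitz, $c\log(\kappa/\delta)$ such steps from $x^{\rm in}$ give a $\delta$-approximation of $z(u)$. It remains to apply Theorem 3.4, with $\lambda=\mu$, $\lceil\log_2(1/\varepsilon)\rceil$ times. □

## 4. Complexity

We now charge every subproblem for the gradients it uses. Solving each problem of Corollary 3.5 by an accelerated gradient method would give the exponent $3/4$. The optimal exponent is obtained by regularizing both variables gradually, so that most of the subproblems are well conditioned.

We use the following known fact [10, Section 6.1.3]. If a convex function $g$ has an $L$-Lipschitz gradient on a closed convex set and is minimized there at $\bar x$, then $k$ steps of the method of similar triangles give $g(x_k)-g(\bar x)\le cL\|x_0-\bar x\|^2/k^2$. Each step uses one projection and one gradient at a feasible point. If $g$ is $\lambda$-convex, $c\sqrt{L/\lambda}$ steps therefore halve the distance to $\bar x$.

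**THEOREM 4.1** *(Acceleration for saddle problems).*
*Suppose that $K$ is of class $(\mu,L,a)$ on $X\times Y$, with $\mu$, $L$ and $a$ known. Given $z^{\rm in}\in X\times Y$ and $\varepsilon\in(0,1/2]$, a point $z\in X\times Y$ with*

$$\|z-z^*\|\le\varepsilon\|z^{\rm in}-z^*\|$$

*can be computed deterministically. The number of evaluations of $\nabla K$, all at points of $X\times Y$, and of projections onto $X$ and $Y$ is bounded by (1).*

*Proof.* Let $M\ge1$ be an integer such that $R:=\kappa^{1/M}\ge5$. Set $\lambda_j=\mu R^j$, so that $\lambda_0=\mu$ and $\lambda_M=L$. A *problem of type $(i,j)$*, with $0\le i,j\le M$, is the saddle problem on $X\times Y$ for

$$K(x,y)+(\lambda_i-\mu)\|x\|^2/2-(\lambda_j-\mu)\|y\|^2/2+\text{a known affine function}.$$

This function is $\lambda_i$-convex in $x$ and $\lambda_j$-concave in $y$. Its operator is the sum of $G_K$ and the gradient of a convex quadratic function. By Proposition 2.1, it is of class $(\mu,2L,a)$.

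We construct, by downward induction, procedures that halve the distance to the saddle point for every problem of a given type and every feasible starting point. Let $T_{i,j}$ be their cost in gradients and projections. Running a procedure $\lceil\log_2(1/\delta)\rceil$ times gives a $\delta$-approximation.

*Type $(M,M)$.* The operator $G$ is $L$-strongly monotone and $2L$-Lipschitz. Projecting $z-G(z)/(4L)$ onto $X\times Y$ defines a contraction with factor $\sqrt3/2$. Hence $T_{M,M}\le c$.

*Type $(j,j)$ with $j<M$.* Run Algorithm 1 with $\lambda=\lambda_j$ and $\alpha=\lambda_{j+1}-\lambda_j\ge4\lambda_j$. The regularized saddle problems are of type $(j+1,j)$. The problems (5) are $\lambda_j$-convex with $2L$-Lipschitz gradients. Theorem 3.4 gives $N+2\le c\,aR^{1/4}\log^{3/2}(a\kappa)$, and $\log(1/\delta)\le c\log(a\kappa)$. Therefore,

$$T_{j,j}\le HR^{1/4}\Big(T_{j+1,j}+\sqrt{L/\lambda_j}\Big),\qquad H:=c\,a\log^{5/2}(a\kappa),$$

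where we may assume $H\ge5$.

*Type $(j+1,j)$.* Exchange the two variables and change the sign of the saddle function. This only permutes the components of the operator, so the class is preserved. Algorithm 1, with the same $\lambda$ and $\alpha$, now regularizes $y$. Hence

$$T_{j+1,j}\le HR^{1/4}\Big(T_{j+1,j+1}+\sqrt{L/\lambda_j}\Big).$$

Combining the last two estimates gives

$$T_{j,j}\le H^2\sqrt R\,\Big(T_{j+1,j+1}+2\sqrt{L/\lambda_j}\Big).$$

In terms of $U_j:=T_{j,j}\sqrt{\lambda_j/L}$, this reads $U_j\le H^2(U_{j+1}+2\sqrt R)$. Since $U_M\le c$, we obtain $U_0\le cH^{2M}\sqrt R$, that is,

$$T_{0,0}\le c\,\sqrt\kappa\;H^{2M}\kappa^{1/(2M)}.$$

Let $m=\sqrt{\log\kappa/\log H}$ and choose $M=\max\{1,\lfloor m\rfloor\}$. This choice is admissible because

$$\log R\ge\min\{\log\kappa,\sqrt{\log\kappa\,\log H}\}\ge\log5 .$$

Since $m/2\le M\le m+1$,

$$T_{0,0}\le c\,H^2\sqrt\kappa\,\exp\big(3\sqrt{\log\kappa\,\log H}\big).$$

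Finally, $\log H\le c\log(a\log\kappa)$ and $\log\log(a\kappa)\le c\sqrt{\log\kappa\,\log(a\log\kappa)}$. Thus $\lceil\log_2(1/\varepsilon)\rceil\,T_{0,0}$ is bounded by (1). □

**COROLLARY 4.2** *(Acceleration for equilibrium problems).*
*Suppose that $K_f$ is of class $(\mu,L,a)$ on $C\times C$. Given $x^{\rm in}\in C$ and $\varepsilon\in(0,1/2]$, a point $x\in C$ with $\|x-x^*\|\le\varepsilon\|x^{\rm in}-x^*\|$ can be computed with a number of evaluations of $\nabla f$ and of projections onto $C$ bounded by (1). For fixed $a$, this number is $\kappa^{1/2+o(1)}\log(1/\varepsilon)$.*

*Proof.* One gradient of $K_f$ takes two gradients of $f$. Apply Theorem 4.1 from $(x^{\rm in},x^{\rm in})$, use Proposition 2.2 a), and return the mean of the two components of the output. □

Angle-boundedness is preserved by regularization, so strong convexity can be dropped on bounded sets.

**COROLLARY 4.3** *(The concave-convex case).*
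*Suppose that $C$ has diameter at most $D$, and that $G_{K_f}$ is $L$-Lipschitz and $a$-angle-bounded on $C\times C$ with $a\ge1$ fixed. For $0<\varepsilon\le LD^2/2$, a point $x^+\in C$ such that*

$$f(x^+,y)\ge-\varepsilon,\qquad\forall\,y\in C,$$

*can be computed with $(LD^2/\varepsilon)^{1/2+o(1)}$ evaluations of $\nabla f$ and projections, as $LD^2/\varepsilon\to\infty$.*

*Proof.* Since $G_{K_f}$ is monotone, $K_f$ is convex-concave. Take $x^{\rm in}\in C$, $\mu=\varepsilon/(2D^2)$ and $L'=L+\mu$. Add $\mu(\|y-x^{\rm in}\|^2-\|x-x^{\rm in}\|^2)/2$ to $f$. The new saddle function is of class $(\mu,L',a)$, and by (3) the new operator $F_\mu=F+\mu(\cdot-x^{\rm in})$ is $L'$-Lipschitz.

Let $x_\mu$ solve the new problem. Corollary 4.2 gives $x\in C$ with $\|x-x_\mu\|\le\varepsilon/(12L'D)$ at the stated cost. Let $x^+$ be the projection of $x-F_\mu(x)/L'$ onto $C$. Then $\|x^+-x\|\le3\|x-x_\mu\|$, and the projection inequality gives

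$$\langle F_\mu(x^+),x^+-y\rangle\le2L'\|x^+-x\|\,D\le\varepsilon/2,\qquad\forall\,y\in C.$$

Therefore, $-f(x^+,y)\le\langle F(x^+),x^+-y\rangle\le\varepsilon/2+\mu D^2=\varepsilon$. □

### 4.1. Lower bounds

If $g$ is $\mu$-convex with an $L$-Lipschitz gradient, then $f(x,y)=g(y)-g(x)$ satisfies the assumptions of Corollary 4.2 with $a=1$. By the lower bound for convex minimization [9, 10], the exponent $1/2$ cannot be improved uniformly in the dimension.

Methods that work with the equivalent variational inequality face a larger exponent. Given $a\ge1$, set

$$\theta:=\arccos\frac1{2\sqrt a}\in\Big[\frac\pi3,\frac\pi2\Big),\qquad\eta:=\frac{\pi}{2(\pi-\theta)}\in\Big[\frac34,1\Big).$$

The next proof combines three standard devices: a Bernstein–Walsh type estimate [28], the duality between worst-case Krylov approximation and uniform polynomial approximation [29], and a resisting oracle [9].

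**THEOREM 4.4** *(Methods based on the operator).*
*Let $a\ge1$, $\kappa=L/\mu\ge5$, $k\ge1$, $n\ge3k+5$ and $C=\mathbb R^n$. Consider any deterministic method that accesses the problem only through $k$ evaluations of $F$ and then returns a point $\hat x$. There is a quadratic bifunction $f$, with $K_f$ of class $(\mu,L,a)$ and $\|x^*\|=1$, such that*

$$\|\hat x-x^*\|\ge\exp(-4k\,\kappa^{-\eta}).$$

*Proof.* Let $V=\{\mu+se^{\pm i\theta}:0\le s\le L-\mu\}\subset\mathbb C$ and $A=\exp(4k\kappa^{-\eta})$.

*A polynomial inequality.* We claim that any polynomial $p$ of degree at most $k$ satisfies

$$|p(0)|\le A\max_V|p|. \tag{15}$$

Normalize $\max_V|p|=1$. A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt{10})^k\le e^{2k}$ on the disc of radius $3$ centred at the origin (Bernstein's lemma, see [28]). Applied to one of the two segments of $V$, this gives $\log|p(z)|\le2k$ for $|z-\mu|\le L-\mu$.

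Write $z=\mu-(L-\mu)\zeta$, and consider the sector $|\zeta|<1$, $|\arg\zeta|<\pi-\theta$. Its straight sides correspond to $V$, and $\zeta\mapsto\zeta^\eta$ maps it onto the right half of the unit disc. The bounded harmonic function $(4/\pi)\operatorname{Re}\arctan(\zeta^\eta)$ equals $0$ on the sides and $1$ on the arc. The maximum principle for the subharmonic function $\log|p|$, used at $\zeta=1/(\kappa-1)$, gives

$$\log|p(0)|\le(8k/\pi)(\kappa-1)^{-\eta}\le4k\kappa^{-\eta}.$$

This proves (15).

*A hard matrix.* Equip the real polynomials of degree at most $k$ with the norm $\max_V|p|$. The dual unit ball is the convex hull of the functionals $p\mapsto\operatorname{Re}(\xi\,p(z))$ with $|\xi|=1$ and $z\in V$. By (15), Carathéodory's theorem and the Cauchy–Schwarz inequality, there are $z_1,\dots,z_{k+2}\in V$ and weights $\nu_j\ge0$ of sum $1$ such that

$$p(0)^2\le A^2\sum_j\nu_j|p(z_j)|^2$$

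for all these polynomials.

Let $d=2k+4$. Let $J$ act on $\mathbb R^d=\mathbb C^{k+2}$ by multiplying the $j$-th coordinate by $z_j$, and let $w=(\sqrt{\nu_j})_j$. Then $\|w\|=1$, and $\|p(J)w\|\ge1/A$ whenever $p(0)=1$. With $\mathcal K_j=\operatorname{span}\{Jw,\dots,J^jw\}$ and $\mathcal K_0=\{0\}$, this means

$$\operatorname{dist}(w,\mathcal K_k)\ge1/A. \tag{16}$$

We have $\dim\mathcal K_k=k$. Otherwise $\mathcal K_k$ would be invariant under the invertible map $J$, and it would contain $w$. Choose an orthonormal basis $b_1,\dots,b_d$ of $\mathbb R^d$ such that $b_1,\dots,b_j$ span $\mathcal K_j$ for each $j\le k$.

*The resisting oracle.* For a linear isometry $U:\mathbb R^d\to\mathbb R^n$, let

$$F(x)=UJ(U^Tx-w)+\mu(x-UU^Tx),\qquad f(x,y)=\Big\langle F\Big(\frac{x+y}2\Big),\,y-x\Big\rangle .$$

Then $\nabla_yf(x,x)=F(x)$ and $x^*=Uw$. The linear part of $F$ is normal, and its eigenvalues $z$ satisfy $\operatorname{Re}z\ge\mu$, $|z|\le L$ and $|z|^2\le4a(\operatorname{Re}z)^2$. By Proposition 2.1 c), d) and the proof of Proposition 2.2 c) iii), $K_f$ is of class $(\mu,L,a)$.

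The isometry is chosen while the method runs. When the $j$-th query $x_j$ arrives, choose the unit vector $Ub_j$ orthogonal to $x_1,\dots,x_j$ and to $Ub_1,\dots,Ub_{j-1}$. After the output, complete the orthonormal family with vectors orthogonal to all the queries and to $\hat x$. This is possible because $n\ge d+k+1$.

With these choices $U^Tx_j\in\mathcal K_{j-1}$, so $F(x_j)$ is determined by $x_j$ and $Ub_1,\dots,Ub_j$. Hence all the answers are consistent with the final $U$. Since $U^T\hat x\in\mathcal K_k$, (16) gives $\|\hat x-x^*\|\ge\|U^T\hat x-w\|\ge1/A$. □

The same instances apply to min-max problems. A method for (SP) is called symmetric in [11] if each iterate lies in the starting point plus the span of the previous values of $G_K$. The extragradient method is an example. By (3), a symmetric method applied to $K_f$ from the origin never leaves the diagonal, so it only sees $F$. It therefore needs at least $\kappa^\eta\log(1/\varepsilon)/4$ evaluations in the worst case, on a class for which Theorem 4.1 needs $\kappa^{1/2+o(1)}\log(1/\varepsilon)$.

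## 5. Conclusions

An equilibrium problem and its variational inequality have the same solutions, but their complexities can differ polynomially. For smooth strongly concave-convex problems with a fixed angle bound, auxiliary problems in one variable and the convexity of the gap function recover the exponent of convex minimization. No deterministic method based on the operator alone can do so in large dimension. Table 1 collects the bounds.

*Table 1. Dimension-free number of evaluations for deterministic methods, up to constants and the factor $\log(1/\varepsilon)$, when $G_{K_f}$ is strongly monotone and Lipschitz with condition number $\kappa$.*

| assumption on $G_{K_f}$ | values of $F$ only | gradients of $f$ |
|---|---|---|
| none [7, 8] | $\kappa$ | $\kappa$ |
| $a$-angle-bounded, $a\ge1$ fixed | at least $\kappa^{\eta}$, with $\eta\to1$ as $a\to\infty$ | $\kappa^{1/2+o(1)}$ |
| 3-cyclically monotone | at least $\kappa^{3/4}$ | $\kappa^{1/2+o(1)}$ |
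| gradient of a convex function [9, 10] | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

The result determines the exponent, and no claim is made about practical speed, since the subpolynomial factor in (1) is large. We do not know whether this factor can be removed, and the dependence on $a$ has not been optimized. Finally, Lemma 3.1 uses (2) at points that are far apart, so the proof does not cover problems in which only the Jacobian matrices of the operator are assumed to be angle-bounded.
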